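# Nearly Tight Exponents for Approximating Motif Counts in Labeled Temporal Networks, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporal motif is a small pattern whose edges must occur in a given order within a short time. General algorithms that estimate motif counts with rigorous guarantees have running times whose exponent grows with the motif. We determine how large this exponent must be, up to polylogarithmic factors, for networks with node labels and assuming the randomized Exponential Time Hypothesis. Let $w$ be the treewidth of the graph that joins each edge of the motif to its two endpoints and to the next edge in time. On a network with $m$ edges, the count can be approximated with time exponent $w+2$. For every motif with large enough $w$, even deciding whether the count is zero needs time $m^{w/\mathrm{polylog}\,w}$. If timestamps may coincide, two lower bounds also hold without labels. The bound above remains true for motifs with a bounded number of edges at each node, and exact counting needs time $m^{\Omega(k/\log k)}$ for every motif with $k$ nodes. Our main tool is a structure theorem for graphs of large treewidth, which lets comparisons between timestamps simulate arbitrary constraints.

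## 1 Introduction

Counts of small patterns are a standard summary of a network. When edges carry timestamps, the usual patterns are the *temporal motifs* of Paranjape, Benson and Leskovec [20], whose edges must appear in a prescribed order within a duration $\delta$. Exact counting is expensive, so much work has gone into sampling [13, 23, 24].

The algorithm PRESTO of Sarpe and Vandin [23] gives rigorous relative-error guarantees for any motif by enumerating instances in random time windows. For a motif with $\ell$ edges, the worst-case cost of a window has a factor $\kappa^{\ell-1}$, where $\kappa$ is the largest number of edges within time $\delta$. Sampling reduces the number of windows examined and leaves this exponent unchanged. We ask which exponent a given motif really requires, and how much is gained by approximating.

For static labeled patterns, the exponent is the treewidth up to a logarithmic factor [16]. The order of a temporal motif adds constraints, but weak ones. Each is an inequality, and the same timestamp is compared with both its predecessor and its successor. An exact algorithm can be used to obtain equalities from inequalities, by subtracting counts. An approximation algorithm cannot, so approximation might be able to exploit this weakness. We show that in labeled networks it can save at most a polylogarithmic factor in the exponent.

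### Our contributions

All lower bounds assume the randomized Exponential Time Hypothesis (rETH), and concern motifs for which the relevant parameter exceeds an absolute constant.

- **Approximation in labeled networks.** For every motif, the optimal exponent lies between $w/\mathrm{polylog}\,w$ and $w+2$, where $w$ is the width in Definition 2.3. Hence a class of motifs has a fixed-parameter approximation scheme exactly when $w$ is bounded on it (Theorem 3.1, Corollary 3.2).
- **Approximation without labels.** If timestamps may coincide and each motif node lies in at most $d$ edges, the exponent is at least $w/(d\,\mathrm{polylog}\,w)$. We do not settle unlabeled motifs with nodes of high degree.
- **Exact counting.** If timestamps may coincide, the exponent of every motif with $k$ nodes lies between $\Omega(k/\log k)$ and $k$, with or without labels (Theorem 4.1).
- **A structure theorem.** Every graph of large treewidth $t$ contains a subdivided cubic graph of treewidth $t/\mathrm{polylog}\,t$ in which every vertex has been replaced by a prescribed planar gadget (Theorem 3.4). This result is unconditional.

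## 2 Preliminaries

**Definition 2.1.** A *temporal network* $T=(V,E)$ has a set $E$ of $m$ directed edges $(x,y,t)$, where $x\ne y$ and $t$ is a timestamp. Different edges may have the same timestamp.

**Definition 2.2.** A *temporal motif* $M$ is a sequence of ordered pairs $e_i=(x_i,y_i)$, $i=1,\dots,\ell$, with $x_i\neq y_i$, forming a weakly connected multigraph on $k$ nodes. We call the $e_i$ *events*. A *$\delta$-instance* is a sequence of edges $(f(x_i),f(y_i),t_i)$ of $T$, where $f$ is injective, $t_1<\dots<t_\ell$ and $t_\ell-t_1\le\delta$. The number of $\delta$-instances is $C_M$.

In the *labeled* setting, the input also gives a label to each node of $T$ and of $M$, and $f$ must preserve labels. The *unlabeled* setting is the case of a single label.

**Motif counting problem.** Given $T$ and $\delta$, compute $C_M$.

**Motif approximation problem.** Given also $\varepsilon,\eta\in(0,1)$, compute $C'_M$ such that $\mathbb P(|C'_M-C_M|>\varepsilon C_M)\le\eta$.

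The *exponent* of a problem for a fixed motif is the infimum of the $\beta\ge1$ for which a bounded-error randomized algorithm solves it in time $O(m^\beta)$. For approximation we fix $\varepsilon=1/2$ and $\eta=1/3$. Note that such an approximation decides whether $C_M>0$.

**Definition 2.3.** The graph $\Gamma(M)$ has a vertex for each node and each event of $M$. *Incidence links* join $e_i$ to $x_i$ and $y_i$, and *time links* join $e_i$ to $e_{i+1}$. The *width* $w(M)$ is the treewidth of $\Gamma(M)$.

For $d\ge3$, obtain $\Gamma_d(M)$ by deleting the time links at every event that has an endpoint lying in more than $d$ events. Its treewidth is $w_d(M)$.

We always have $w_d\le w\le k+1$, and $w_d=w$ if no node lies in more than $d$ events.

| Symbol | Description |
|---|---|
| $m$, $\kappa$ | Edges of $T$; most edges in a window of length $\delta$ |
| $k$, $\ell$ | Nodes and events of $M$ |
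| $\alpha(M)$, $\alpha_0(M)$ | Exponent of approximation, with and without labels |
| $\xi(M)$, $\xi_0(M)$ | Exponent of exact counting, with and without labels |

rETH states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{sn})$. A *binary CSP on a graph $G$* has a variable with domain $\{1,\dots,q\}$ at each vertex and a relation $R_{uv}$ on each edge.

**Theorem 2.4** (Marx [16], in the form of [7, Theorem 2.7]). *Assume rETH. There is $c_0>0$ such that, for every fixed graph $G$ of treewidth $t\ge2$, no bounded-error randomized algorithm decides binary CSPs on $G$ in time $O(q^{c_0t/\log t})$.*

The cited statement is for deterministic algorithms under ETH. Its proof is a deterministic reduction from 3-SAT, so it gives this version too.

### 2.1 Related Work

Mackey et al. [14] enumerate instances by backtracking, and the sampling algorithms [13, 23, 24] enumerate within parts of the network. Liu et al. [13] prove NP-hardness for temporal stars when the motif is part of the input. Enright, Meeks and Molter [9] study exact and approximate counting of temporal paths.

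The closest works concern *exact* counts of temporal *homomorphisms*. Madathil, Meeks and Roth [15] give an algorithm for patterns of bounded "toadwidth". They also prove a dichotomy for classes specified by their underlying graphs, with all edge orders allowed. The preprint [25] continues this study. It includes an algorithm for patterns whose incidence structure, together with the covering pairs of the order, has bounded treewidth. For total orders this is essentially $w(M)$, and we claim no novelty for the measure or for dynamic programming over it. Our contribution is the lower bounds. Hardness of exact homomorphism counting does not imply hardness of detection or approximation.

A similar graph is used for permutation patterns [1, 4]. There, detection is fixed-parameter tractable without labels and W[1]-hard with them [10], while approximate counting is hard for worst-case patterns [19]. Thus labels can matter a great deal for ordered patterns.

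## 3 The Exponent of Motif Approximation

### 3.1 General Approach

Our main result is the following.

**Theorem 3.1.** *Assume rETH. There are constants $b$ and $w_0$ such that the following hold for every motif $M$.*

*(a) If $w=w(M)\ge w_0$, then*
$$\frac{w}{\log^b w}\le\alpha(M)\le w+2.$$
*The lower bound holds for deciding whether $C_M>0$, even when all timestamps are distinct.*

*(b) If $d\ge3$ and $w_d=w_d(M)\ge w_0$, then $\alpha_0(M)\ge w_d/(d\log^b w_d)$. This also holds for deciding whether $C_M>0$, with coinciding timestamps allowed.*

**Corollary 3.2.** *Assume rETH. For a class of motifs, the labeled approximation problem can be solved in time $f(M)(m/\varepsilon)^{O(1)}\log(2/\eta)$, for some function $f$, if and only if $w$ is bounded on the class. The same holds without labels for classes with a bounded number of events per node.*

For example, a path whose edges occur in their natural order has $w\le2$, so its exponent is at most 4. For other orders of the same path, $\Gamma(M)$ contains a subdivided union of two Hamiltonian paths on the events, which can have treewidth $\Omega(\ell)$ [1, 4]. The exponent is then at least $\ell/\mathrm{polylog}\,\ell$, even without labels.

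Section 3.2 gives the algorithm. The lower bound has three steps. We find many well-connected cycles in $\Gamma(M)$ (Section 3.3). We encode a CSP on them using inequalities (Section 3.4). We then turn this encoding into a temporal network (Section 3.5).

### 3.2 The Algorithm

We combine windows with color coding [2, 3].

**Theorem 3.3.** *After sorting the edges, the labeled approximation problem can be solved with $2^{O(\ell)}m\,\kappa^{w+1}\varepsilon^{-2}\log(2/\eta)$ arithmetic operations.*

*Proof.* An optimal tree decomposition of $\Gamma(M)$ can be found in time $2^{O(\ell)}$. Color the nodes of $T$ independently and uniformly with $k$ colors.

Fix an edge $e$ with timestamp $t$ and a set $S$ of colors. Consider the label-preserving maps of $M$, not necessarily injective on nodes, that send $e_1$ to $e$, have increasing timestamps in $[t,t+\delta]$, and use only colors in $S$. They are the solutions of a binary CSP on $\Gamma(M)$ with domains of size at most $2\kappa$. Dynamic programming counts them with $\ell^{O(1)}(2\kappa)^{w+1}$ operations.

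Summing over $e$ and applying inclusion–exclusion over $S$ counts the maps that use all $k$ colors. These are injective, so they are exactly the instances whose nodes have distinct colors. Multiply their number by $k^k/k!$. The result has mean $C_M$ and lies in $[0,\mathrm e^kC_M]$. By the Chernoff bound, it suffices to average $\lceil3\mathrm e^k\varepsilon^{-2}\ln(2/\eta)\rceil$ independent repetitions. ∎

### 3.3 Finding Cycles in the Motif

A *gadget* is a connected plane graph with three vertices of degree one, called *legs*, on its outer face, and all other vertices of degree three. Let $Q$ be a gadget and $G$ a cubic graph. A *$Q$-substitution* of $G$ replaces each vertex by a copy of $Q$ without its legs. The three edges of $G$ at that vertex take the place of the three leg edges, in any order.

**Theorem 3.4.** *Fix a gadget $Q$. Every graph of sufficiently large treewidth $t$ contains a subdivision of a $Q$-substitution of a 3-connected cubic graph of treewidth at least $t/\log^{O(1)}t$.*

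The proof is in Supplement A. The theorem gives us room to choose where the time links lie.

**Lemma 3.5.** *Let $\Gamma'\subseteq\Gamma(M)$ have sufficiently large treewidth $t$. There are a 3-connected cubic graph $G$ of treewidth $t/\log^{O(1)}t$ and a subgraph $H\subseteq\Gamma'$ consisting of:*

- *disjoint cycles $C_u$, one for each vertex $u$ of $G$;*
- *disjoint paths $P_{uv}$ from $C_u$ to $C_v$, one for each edge $uv$ of $G$.*

*Each path has an inner vertex, meets the cycles only at its ends, and begins and ends with an incidence link.*

*Proof.* A *turntable* consists of two hexagons $r_0\dots r_5$ and $s_0\dots s_5$, the edges $r_is_i$ for odd $i$, and a center $o$ adjacent to $r_0,r_2,r_4$. Its *exits* are $s_0,s_2,s_4$. For $\sigma,\sigma'\in\{\pm1\}$, the three paths
$$o,\ r_i,\ r_{i+\sigma},\ s_{i+\sigma},\ s_{i+\sigma+\sigma'}\qquad(i=0,2,4;\text{ indices modulo }6)$$
meet only at $o$. So the three edges at $o$ can be routed disjointly to the exits, with any chosen edge going to any chosen exit.

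Build $Q$ from three turntables. Join each two of them by an edge between unused exits, and attach a leg to the remaining exit of each. Apply Theorem 3.4 to $\Gamma'$.

A vertex of $\Gamma(M)$ has at most two time links. So one of the three links at the image of each center is an incidence link. Route that link toward the leg, and the other two links toward the other turntables. This gives a cycle through the three centers of each copy of $Q$, and the required paths between copies. ∎

### 3.4 Replacing Constraints by Comparisons

Let $H\subseteq\Gamma(M)$ have all degrees equal to two or three. A *link system* of range $D$ on $H$ consists of:

- a variable $z_p\in\{-D,\dots,D\}$ for each vertex $p$ of $H$;
- an arbitrary binary constraint on each incidence link of $H$;
- the constraint $z_{e_i}\le z_{e_{i+1}}$ on each time link of $H$.

A solution is *tight* if equality holds on every time link. A *run* is a component of the subgraph of $H$ induced by its events. Thus a run is an interval of events, possibly a single one.

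**Lemma 3.6.** *Let $G$ and $H$ be as in Lemma 3.5. A binary CSP on $G$ with domain size $q$ can be converted, in time $q^{O(1)}$, into a link system on $H$ of range $O(q^{10})$. The system has a tight solution if the CSP is satisfiable, and no solution otherwise.*

*Proof.* Inequalities around a cycle force equality, a device familiar from grid tiling reductions [18]. To force equality on the paths as well, we use conservation of flow.

Orient $G$ arbitrarily. Doubling its edges gives a 6-edge-connected graph, which has three edge-disjoint spanning trees by the Nash-Williams–Tutte theorem. Hence, as in Jaeger [11], $G$ has spanning trees $F_1,F_2,F_3$ such that each edge $a$ is missing from some tree $F_{j(a)}$.

Let $K=q|E(G)|$. A *local state* at a vertex $u$ consists of a value $\zeta_u\in\{1,\dots,q\}$ and integers $f_u^j(a)\in[-K,K]$, for $j=1,2,3$ and the three edges $a$ at $u$. It must satisfy these conditions:

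1. For each $j$, the sum of $f^j_u$ over incoming edges equals its sum over outgoing edges.
2. If $a$ leaves $u$, then $f_u^{j(a)}(a)=\zeta_u$.
3. If $a$ enters $u$, then $(f_u^{j(a)}(a),\zeta_u)\in R_a$.

Number the local states at each vertex from 1, and put $D=q(2K+1)^9$. Define the *code*
$$y_u(a)=\sum_{j=1}^3(2K+1)^{j-1}f_u^j(a).$$
It determines the three integers $f^j_u(a)$.

Orient each cycle $C_u$, and require its variables to be nondecreasing along every link. They are then all equal. For $a=(u,v)$, impose the following constraints along $P_a$.

- The first link requires the variable on $C_u$ to be the number of a local state whose code $y_u(a)$ is at most the first inner variable.
- The inner variables are nondecreasing from $C_u$ to $C_v$.
- The last link requires the variable on $C_v$ to be the number of a local state whose code $y_v(a)$ is at least the last inner variable.

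The first and last links are incidence links, so each run lies within one cycle or within the interior of one path. If a run is traversed against the order of time, negate its variables and adjust the incident relations. We now have a link system.

Suppose it has a solution. This selects a local state at each vertex, with $y_u(a)\le y_v(a)$ for every $a=(u,v)$. By condition 1,
$$\sum_{a=(u,v)}\bigl(y_v(a)-y_u(a)\bigr)=0.$$
So the two codes agree on every edge. Conditions 2 and 3 now show that $\zeta$ satisfies the CSP.

Conversely, let $\zeta$ satisfy the CSP. For each edge $a=(u,v)\notin F_j$, put $f^j(a)=\zeta_u$. These values extend uniquely to an integer circulation $f^j$, with $|f^j|\le K$. The three circulations give local states whose codes agree on every edge. Give all inner variables of $P_a$ the common code. This yields a tight solution. ∎

### 3.5 Building the Network

**Lemma 3.7.** *From a link system of range $D$ on $H$, one can build $T$ and $\delta$ such that $C_M>0$ if the system has a tight solution, and $C_M=0$ if it has no solution. This can be done:*

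*(a) with labels and distinct timestamps, in time $D^{O(1)}$;*

*(b) without labels, in time $D^{O(d)}$, if $H\subseteq\Gamma_d(M)-e_1$.*

*The constants in the exponents do not depend on $M$.*

*Proof.* **Construction.** Write the runs in time order as index intervals $I_j=[a_j,b_j]$. For each motif node $v$, define a set $J(v)$ of run indices.

- In case (a), $j\in J(v)$ if $v$ is adjacent in $H$ to an event of $I_{j-1}$, $I_j$ or $I_{j+1}$. Then $|J(v)|\le9$.
- In case (b), $j\in J(v)$ if some event of $I_j$ has endpoint $v$. Then $|J(v)|\le d$. Indeed, if $v$ lies in more than $d$ events, those that belong to $H$ have no time link. They are therefore adjacent to $v$ in $H$, and there are at most three of them.

A *state* of $v$ is a tuple $(z,(\tau_j)_{j\in J(v)})$ of integers in $[-D,D]$. For every link $ve_i$ of $H$, with $i\in I_j$, the pair $(z,\tau_j)$ must satisfy the constraint of that link. The nodes of $T$ are the pairs consisting of a motif node and one of its states.

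For each state $s$ of $x_i$ and each state $s'$ of $y_i$, event $i$ *contributes* edges from $(x_i,s)$ to $(y_i,s')$, as follows.

- If $i$ is in no run, it contributes one edge, with key $(i,0,i)$.
- If $i\in I_j$, it contributes an edge with key $(a_j,t,i)$ for each $t\in\{-D,\dots,D\}$ that equals every coordinate $\tau_j$ present in $s$ or $s'$.

Timestamps follow the lexicographic order of the keys, and $\delta$ spans the whole network. In case (a), we break ties arbitrarily and give both $v$ and all nodes $(v,s)$ the label $v$. In case (b), equal keys get equal timestamps. The time bounds follow from the bounds on $|J(v)|$.

**A tight solution gives an instance.** Let $t_j$ be the common value on $I_j$. Give $v$ the state $(z_v,(t_j)_{j\in J(v)})$, where $z_v=0$ if $v\notin H$. Each event contributes an edge between the chosen states, with $t=t_j$ on $I_j$. The keys of these edges increase with $i$.

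**An instance gives a solution.** Call the edges contributed by the events of $I_j$ *block $j$*. It is enough to prove:

$(*)$ The instance maps each $v$ to a state of $v$, and its $i$-th edge is in block $j$ whenever $i\in I_j$.

Indeed, let $z_v$ be the first coordinate of the state of $v$, and let $z_{e_i}$ be the middle coordinate of the key of the $i$-th edge. These values are nondecreasing on each run. For a link $ve_i$ of $H$ with $i\in I_j$, we have $j\in J(v)$, so $z_{e_i}=\tau_j$. The constraint on that link holds by the definition of a state.

*Proof of $(*)$ in case (a).* The labels give the first assertion. Restrict $T$ to the $k$ nodes of the instance. An event outside the runs now contributes exactly one edge. An event of $I_j$ contributes at most one edge if it has an endpoint $v$ with $j\in J(v)$.

We show by induction that edge number $a_j$ of the instance does not precede block $j$. This holds for $j=1$, since only $a_1-1$ edges precede block 1. Suppose it holds for $j$ and fails for $j+1$. Then edges number $a_j,\dots,a_{j+1}$ of the instance are all contributed by events in $[a_j,a_{j+1})$.

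Event $a_{j+1}$ begins a run and has degree at least two in $H$. So it is adjacent in $H$ to one of its endpoints $v$, and $j\in J(v)$. Each event in $[a_j,a_{j+1})$ with the same ordered pair of endpoints as $e_{a_{j+1}}$ therefore contributes at most one edge. The instance needs one more edge on this pair than there are such events, which is a contradiction.

By the same argument with time reversed, edge number $b_j$ does not follow block $j$. This proves $(*)$.

*Proof of $(*)$ in case (b).* Let $g(v)$ be the motif node one of whose states is the image of $v$. Let $h(i)$ be the event that contributed the $i$-th edge. Then $(g,h)$ is an endomorphism of the directed multigraph of $M$.

At a network node $(v,s)$, all edges contributed by one event have the same timestamp, and these timestamps increase with the event. So $h$ is strictly increasing on the events at any one motif node. The same is true of every power of $(g,h)$.

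An endomorphism with this property that fixes a node $v$ must fix all events at $v$, and hence all neighbors of $v$. Since $M$ is connected, it is the identity.

Some positive power of $(g,h)$ is idempotent, so it fixes a node and is the identity. Thus $h$ is a permutation, and the instance contains an edge contributed by event 1. As $e_1\notin H$, this edge has the least timestamp of $T$. Hence $h(1)=1$ and $g(x_1)=x_1$. So $(g,h)$ is the identity, which proves $(*)$. ∎

### 3.6 Complexity Analysis

*Proof of Theorem 3.1.* The upper bound follows from Theorem 3.3, since $\kappa\le m$.

For (a), apply Lemma 3.5 to $\Gamma(M)$. Suppose an algorithm decides whether $C_M>0$ in time $O(m^\beta)$. By Lemmas 3.6 and 3.7(a), it decides binary CSPs on $G$ in time $q^{O(\beta)}$, with an absolute constant in the exponent. Theorem 2.4 gives
$$\beta=\Omega\bigl(\mathrm{tw}(G)/\log\mathrm{tw}(G)\bigr)\ge w/\log^{O(1)}w.$$

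For (b), use $\Gamma_d(M)-e_1$, whose treewidth is at least $w_d-1$. Lemma 3.7(b) gives time $q^{O(d\beta)}$, and we conclude in the same way. ∎

Corollary 3.2 follows from Theorems 3.1 and 3.3.

## 4 The Exponent of Exact Counting

For exact counting, the exponent is governed by the number of nodes alone. The proof uses interpolation, in the spirit of Curticapean, Dell and Marx [8], on both nodes and timestamps.

**Theorem 4.1.** *Assume rETH, and allow coinciding timestamps. Every motif with a sufficiently large number $k$ of nodes satisfies*
$$\Omega(k/\log k)\le\xi_0(M)\le\xi(M)\le k.$$

*Proof.* For the upper bound, choose the first edge and the images of the other $k-2$ nodes in its window. Count the increasing edge sequences by one scan of the window. This takes $O(m\kappa^{k-1})$ operations for fixed $M$.

For the lower bound, take a cubic expander $G$ with at most $(k-1)/2$ edges and treewidth $\Omega(k)$, and a binary CSP on $G$.

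Root a spanning tree of $M$. Each non-root node then has its own event, the one joining it to its parent. Sort these nodes by their events and pair consecutive ones. Assign a different pair $(v,v')$, with events $i<i'$, to each edge $uu'$ of $G$. Put $v$ in *class* $u$ and $v'$ in class $u'$, and make $[i,i']$ a *period*. Every remaining node is its own class, and every remaining event is its own period. Let there be $p$ classes and $p'$ periods.

The *type* of an event is the triple formed by the class of its tail, the class of its head, and its period. Build a network $T$, with loops allowed, as follows. Its nodes are the pairs (class, value), and its timestamps are the pairs (period, value) in lexicographic order. Values lie in $\{1,\dots,q\}$. For each type of an event, include the edges given by all triples of values, subject to two restrictions for each edge $uu'$ of $G$:

- in the type of event $i$, the time value equals the value at the endpoint occupied by $v$;
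- in the type of event $i'$, the time value and the value at the endpoint occupied by $v'$ form a pair in $R_{uu'}$.

Call an assignment of values to all classes and periods *good* if it selects an edge of $T$ for every type. A good assignment exists if and only if the CSP is satisfiable.

Form a loopless network $T_{r,s}$ by replacing each node with $r$ copies and each timestamp with $s$ consecutive copies. Keep all copies of edges that have distinct endpoints, and let $\delta$ span the network. Then
$$C_M(T_{r,s})=\sum_F\ \prod_x r(r-1)\cdots(r-n_F(x)+1)\ \prod_t\binom{s}{n_F(t)}.$$
Here $F$ ranges over the maps of $M$ into $T$ that have nondecreasing timestamps and need not be injective. The numbers $n_F(x)$ and $n_F(t)$ count the nodes sent to $x$ and the events sent to time $t$.

Interpolation recovers this polynomial in $r$ and $s$. Inclusion–exclusion over deleted types then restricts the sum to maps that use an edge of every type. Both steps need a number of counts that depends only on $M$, on networks with $O(q^3)$ edges.

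Each remaining map uses a node of every class and a timestamp of every period. For $n\ge1$, the polynomials $r(r-1)\cdots(r-n+1)$ and $\binom sn$ have zero constant term, and a nonzero linear coefficient of sign $(-1)^{n-1}$. So the maps contributing to the coefficient of $r^ps^{p'}$ are exactly those that use one node per class and one timestamp per period. They all contribute with the same sign, $(-1)^{k-p+\ell-p'}$.

Each such map defines a good assignment. Conversely, each good assignment gives such a map. So the coefficient is nonzero exactly when the CSP is satisfiable, and Theorem 2.4 completes the proof. ∎

Coinciding timestamps are needed for the unlabeled bound. Suppose all timestamps are distinct and $M$ is an out-star with distinct leaves. Once the first edge is fixed, the count is an elementary symmetric polynomial in the edge multiplicities of the other leaves within the window. It can be computed in time polynomial in $m$ and $\ell$.

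## 5 Conclusions

Assuming rETH, in labeled networks where timestamps may coincide, the exponent of exact counting is $k$ and the exponent of approximation is $w(M)$, both up to polylogarithmic factors. This describes, motif by motif, how much approximation can save in the worst case. The bounds are asymptotic in the motif, and they do not separate the very small motifs used in current experiments.

Two questions remain open. One is the exponent of approximation for unlabeled motifs with nodes of high degree. The other is how far the polylogarithmic gap can be reduced.

## Supplementary material

### A Proof of Theorem 3.4

Besides Menger's theorem and the Chernoff and Cheeger inequalities, we use the following results.

**(T1)** [6] A graph of treewidth $t$ has a topological minor with maximum degree three, $O(t^4\log^8t)$ vertices, and treewidth $\Omega(t/\mathrm{polylog}\,t)$.

**(T2)** [22] A graph of treewidth $t$ has a set $X$ of $\Omega(t)$ vertices such that every vertex set $A$ has at least $\min(|X\cap A|,|X\setminus A|)$ leaving edges. Also, for any nonnegative vertex weights, one can delete at most $t+1$ vertices so that every component has at most half of the total weight.

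**(T3)** [17, statement 1.3] For a plane graph $Q$ with three specified outer vertices, there is $\theta\geq3$ with the following property. Suppose a graph has a tangle of order $\theta$ and three given vertices, and no separation $(A,B)$ of order less than three in the tangle has all three in $A$. Then the graph has a $Q$-minor in which the branch sets of the specified vertices each contain one of the given vertices.

**(T4)** [21] For positive integers $l$ and $h$, every $n$-vertex graph has one of the following:

- a $K_h$-minor whose branch sets have radius $O(l\log n)$;
- a set of $O(n/l+lh^2\log n)$ vertices whose deletion leaves components with at most $2n/3$ vertices.

**(T5)** [12] A multigraph with $n$ vertices and minimum cut $\mu>0$ has at most $n^{O(s/\mu)}$ cuts of size at most $s$, for $s\ge\mu$.

We partition the graph into pieces, most of which will be either able to host $Q$ or used only as parts of paths. We then choose the paths at random so that all cuts are roughly preserved. Contracting to gain connectivity and then sampling follows the strategy of [6]. The linked sets below are the connectivity-$c$ well-linked sets of [5].

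Take $\theta$ from (T3), and set
$$c=3\theta,\qquad L=\log t,\qquad \lambda=\lceil L^{15}\rceil,\qquad \Lambda=\lambda^5.$$
Implicit constants may depend on $Q$, and $t$ is sufficiently large.

#### A.1 Linked sets

Apply (T1), keep a component of largest treewidth, and take $X$ from (T2). For each $x\in X$, subdivide an edge next to $x$ and attach a dangling half-edge, called a *stub*, to the new vertex. Call the result $H$. It has maximum degree three, counting stubs, and it has $N\ge t/L^{O(1)}\ge2\Lambda$ stubs.

A cut with $s$ edges has at most $s$ vertices of $X$ on one side, and it separates at most $s$ stubs from their vertices of $X$. So one of its sides has at most $2s$ stubs.

A *port* of a vertex set $S$ is an edge or stub with exactly one end in $S$. A set $Y$ of ports is *routable* if any two disjoint subsets of $Y$ of equal size are joined by that many edge-disjoint paths through $S$. Since degrees are at most three, such paths are also vertex-disjoint in $S$.

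**Lemma A.1.** *Let $Y$ be a routable set of $c$ ports of $S$. For any three of them, $H[S]$ together with these three ports contains a subdivision of $Q$ whose legs are their outer ends.*

*Proof.* Add to $H[S]$ a pendant vertex for each port in $Y$, and identify $Y$ with these vertices. By routability, every separation $(A,B)$ of order $s$ satisfies
$$\min(|V(A)\cap Y|,\,|V(B)\cap Y|)\le s.$$
The separations of order less than $\theta$ with $|V(A)\cap Y|<\theta$ therefore form a tangle, since three such sides cannot cover $Y$. A member of this tangle of order at most two has at most two vertices of $Y$ in $A$. Apply (T3). Since $Q$ has maximum degree three, the minor gives the required subdivision. ∎

Call $S$ *linked* if every partition $S=S_1\cup S_2$ has at least $\min(b_1,b_2,c)$ edges between its sides, where $b_i$ is the number of ports of $S$ at $S_i$. A linked set is connected. By Menger's theorem, any two disjoint sets of its ports, of equal size at most $c$, are joined by edge-disjoint paths through it.

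**Lemma A.2.** *A set with $b\ge1$ ports can be partitioned into linked sets, each with at most $b$ ports, by cutting at most $c\,8^cb$ edges.*

*Proof.* Repeatedly split along a violating partition. A split cuts fewer than $c$ edges. It replaces a set with $b$ ports by sets with $b',b''<b$ ports, where $b'+b''\le b+2c$.

Put $g(b)=2^b$ for $b\le3c$, and $g(b)=8^c(b-3c+1)$ for $b\ge3c$. We check that $g(b')+g(b'')\le g(b)$.

- If $b\le3c+1$, both terms are at most $2^{b-1}$.
- If $b>3c+1$ and $b'\le3c$, the sum is at most $8^c+g(b-1)=g(b)$. The case $b''\le 3c$ is symmetric.
- If $b',b''>3c$, the sum is at most $8^c(b-4c+2)\le g(b)$.

So there are at most $g(b)\le8^cb$ final sets. ∎

Partition $V(H)$ into linked *parts*, each with at most $\Lambda$ ports, so as to minimize the number of edges between parts. Such partitions exist because single vertices are linked. A part is *strong* if it has at least $c$ ports, and *weak* otherwise.

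By minimality and Lemma A.2, a union of parts with $b\le\Lambda$ ports contains at most $c\,8^cb$ edges between its parts.

#### A.2 An auxiliary graph

Let $Z$ have one vertex for each pair consisting of a part and one of its ports. Each edge of $H$ between parts joins its two corresponding vertices by a *real* edge. On the vertices of each part, add a bounded-degree expander, in which every set with at most half of the vertices has at least as many leaving edges as vertices.

The graph $Z$ has bounded degree and at most $t^5$ vertices. For $A\subseteq V(Z)$, let $e(A)$ count the edges leaving $A$, and let $x(A)$ count the vertices of $A$ that represent stubs.

**Lemma A.3.** *There is a constant $\gamma>0$ such that every $A$ with $x(A)\le N/2$ satisfies*
$$e(A)\ge x(A)/3\qquad\text{and}\qquad e(A)\ge\gamma\min(|A|,\Lambda).$$

*Proof.* Let $\bar A$ be the union of the parts that have most of their vertices in $A$. The expanders show that $|A\triangle\bar A|$ is at most the number of non-real edges leaving $A$. Each vertex has at most one real edge, so $e(\bar A)\le e(A)$.

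One side of the corresponding cut of $H$ has at most $2e(A)$ stubs. Hence $x(A)\le3e(A)$ and $x(\bar A)\le4e(A)$.

The union of the parts in $\bar A$ thus has at most $5e(A)$ ports. If $5e(A)\le\Lambda$, the minimality of the partition gives $|\bar A|\le5(1+2c\,8^c)e(A)$, and so $|A|=O(e(A))$. Otherwise $e(A)>\Lambda/5$. ∎

#### A.3 Hubs

Let $B$ be the $c$-th power of a cycle with $\lambda^2$ vertices. It is $2c$-regular and $2c$-connected. A *frame* is a subgraph of $Z$ consisting of:

- disjoint trees with at most $L^3$ vertices each, one for every vertex of $B$;
- one connecting edge between the corresponding trees for every edge of $B$.

We require every leaf of a tree to be an end of a connecting edge. We also require the frame to meet only parts with fewer than $\lambda$ ports. A frame is 2-edge-connected, because $B$ is 2-connected.

Choose a maximal family of frames, no two of which meet the same part. A *hub* is either the union of the parts met by one chosen frame, or a single part with at least $\lambda$ ports. Each hub is connected in $H$ and has between $\lambda$ and $\Lambda$ vertices in $Z$. Let $R$ be the set of vertices of $Z$ outside the hubs.

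**Lemma A.4.** *Every $A\subseteq R$ satisfies $e(A)\ge\gamma|A|/2$.*

*Proof.* Use (T4) with $h=\lambda^2$ and $l=\lceil L^{3/2}\rceil$. A clique minor of radius $O(L^{5/2})$ in $Z[R]$ would contain another frame. So every subgraph of $Z[R]$ with $n\ge\Lambda$ vertices has a balanced separator of size
$$O(n/l+l\lambda^4L)=O(n/l).$$

Apply this recursively to $Z[A]$. The recursion has depth $O(L)$, so it deletes $O(|A|L/l)=o(|A|)$ vertices. The remaining components have fewer than $\Lambda\le N/2$ vertices each. By Lemma A.3, they have at least $(\gamma-o(1))|A|$ leaving edges in total. Only $o(|A|)$ of these end at deleted vertices, and the rest leave $A$. ∎

**Lemma A.5.** *One can choose, from every vertex $u$ of $Z$, a walk of length $O(L)$ that stops on first reaching a hub, so that every vertex lies on $O(L)$ of the walks.*

*Proof.* Consider the random walk that crosses each incident edge with probability $1/(2\Delta)$ and otherwise stays put, where $\Delta$ is the maximum degree of $Z$. Its transition matrix is symmetric. By Lemma A.4 and the Dirichlet form of Cheeger's inequality, its restriction to $R$ has norm $1-\Omega(1)$. So from any start it leaves $R$ within $O(L)$ steps with probability at least $1-t^{-6}$.

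Start independent walks of this length from all vertices. By symmetry of the matrix, each vertex is visited by $O(L)$ walks in expectation. The Chernoff bound and a union bound finish the proof. ∎

Write $\varphi(u)$ for the hub reached from $u$.

#### A.4 Choosing paths between hubs

A *site* is a hub or a part outside the hubs. For each edge $uv$ of $Z$ with $\varphi(u)\ne\varphi(v)$, concatenate this edge with the walks from $u$ and $v$. The real edges used form a walk on sites. Shorten it to a path, called a *wire*. A wire joins two hubs, has no hub in its interior, and has length $O(L)$. Each real edge lies on $O(L)$ wires.

Let $F$ be the multigraph on the hubs with one edge for each wire. The cut of $F$ defined by a set $\mathcal H$ of hubs has size $e(\varphi^{-1}(\mathcal H))$. By Lemma A.3, every nontrivial cut of $F$ has size at least $\gamma\lambda$.

For each part met by a chosen frame, fix a tree of that frame that meets it, called its *anchor*. A tree anchors at most $L^3$ parts. Two wires *conflict* if any of the following holds:

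- they share an edge;
- they pass through the same weak part outside the hubs;
- they end at weak parts with the same anchor.

A weak part has fewer than $c$ ports, so each wire conflicts with at most $\rho=O(L^4)$ others.

Mark the wires independently with probability $1/(\rho+1)$. Keep a marked wire if no wire in conflict with it is marked. Each wire is kept with probability $\Omega(1/\rho)$.

Among any $s$ wires, at least $s/(\rho^2+1)$ have pairwise disjoint closed neighborhoods in the conflict graph, and these are kept independently. So a cut of size $s$ retains $\Omega(s/L^{12})$ wires, except with probability $\exp(-\Omega(s/L^{12}))$. By (T5), there are at most $\exp(O(s/L^{14}))$ cuts of size $s$. A union bound gives an outcome in which every cut retains an $\Omega(L^{-12})$ fraction of its wires. Fix this outcome.

Let $G^*$ be the graph on the sites formed by the kept wires. Its maximum degree is at most $\Lambda$. Weak parts outside the hubs have degree at most two in it.

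**Lemma A.6.** *$G^*$ has treewidth at least $t/L^{O(1)}$.*

*Proof.* Give each hub $U$ the weight $x(\varphi^{-1}(U))$, which is $O(\Lambda L)$ by Lemma A.5. Give the other sites weight zero. The total weight is $N$. Let $S$ be a separator from (T2).

If $S$ has weight at least $N/4$, then $|S|=\Omega(N/(\Lambda L))$. Otherwise, some union of components of $G^*-S$ has weight between $N/4$ and $3N/4$. By Lemma A.3, its hubs define a cut of $F$ of size at least $N/12$. So $\Omega(N/L^{12})$ edge-disjoint kept wires leave this union, and each uses an edge at $S$. Hence $|S|=\Omega(N/(\Lambda L^{12}))$. ∎

#### A.5 Inserting the gadgets

Apply (T1) to $G^*$, and pass to a torso of largest treewidth in the decomposition into 3-connected components. This gives a 3-connected cubic graph $G$, of treewidth $t/L^{O(1)}$, that has a subdivision in $G^*$.

Sites are disjoint and connected in $H$, so the subdivided edges lift to disjoint paths of $H$. It remains to place a subdivision of $Q$ in each branch site, attached to the three ports $p_1,p_2,p_3$ used there.

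A branch site is either a strong part or the hub of a frame. For a strong part, any $c$ ports are routable, and Lemma A.1 applies. So consider the hub of a frame.

We use the following lifting fact. Take at most $c$ edge-disjoint paths in the graph of parts, from a set of source ports to a set of sink ports. Each part is entered and left through equally many ports, at most $c$ of each kind. By linkedness, the paths lift to edge-disjoint paths of $H$ from the sources to the sinks, within the same parts. The pairing of sources with sinks may change.

*Case 1: one of the ports, say $p_1$, is at a strong part $U$.* The real edges of the frame form a 2-edge-connected multigraph on the parts of the hub. By Menger's theorem, there are edge-disjoint paths from $p_2$ and $p_3$ to $U$, which we stop on arrival. A path consists only of its port if that port is already at $U$. The paths arrive through two distinct ports of $U$, both different from $p_1$. Lift them outside $U$, and apply Lemma A.1 inside $U$.

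*Case 2: all three ports are at weak parts.* They belong to three different kept wires, so their parts have distinct anchors. The hub has between $\lambda^2$ and $\Lambda$ vertices in $Z$. By Lemma A.3, at least $\gamma\lambda^2$ edges leave it. Each of its parts has fewer than $\lambda$ ports, so these edges involve at least $\gamma\lambda/L^3\ge c$ anchors. Extend $p_1,p_2,p_3$ to $c$ ports of the hub with distinct anchors.

Take two disjoint subsets of these ports of equal size. Since $B$ is $c$-connected, their anchors are joined by vertex-disjoint paths in $B$. These give disjoint paths in the frame, and hence edge-disjoint paths between the corresponding parts. The paths lift to $H$. So the $c$ ports are routable in the hub, and Lemma A.1 applies.

We have found a subdivision of a $Q$-substitution of $G$ in $H$. It uses no stub, so the vertices added in Section A.1 can be suppressed. The $Q$-substitution is therefore a topological minor of the original graph. ∎
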